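# Decision Forests and Weak Rationality: Exponential Lower Bounds on Leaf Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decision forest model of Chen and Mišić represents any choice model on $N$ products by trees with at most $2^N$ leaves, and it fits any $M$ assortments by trees with at most $2M$ leaves. Random utility models need only $N+1$ leaves. We ask whether weak rationality, which excludes every decoy effect, is enough to permit small trees. In the worst case it is not, even if the forest has arbitrarily many trees and may make total variation error $1-\delta$ on each assortment. For every fixed $\delta>0$, some weakly rational model requires $2^{\Omega(N)}$ leaves. More precisely, for $N^{-1/6}\le\delta\le 1/2$, the logarithm of the number of leaves that is necessary and sufficient is $\delta^3N$, up to powers of $\log N$. We also show that the best guaranteed value of $\delta$ is $N^{-1/2+o(1)}$ for every leaf budget between $N+1$ and $2^{N^{o(1)}}$. This value is already attained by rankings.

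## 1. Introduction

A firm that wants to predict sales from an assortment must first select a class of choice models. The traditional class is based on random utility maximization (RUM). RUM models satisfy *weak rationality*, also called *regularity*: enlarging an assortment never raises the choice probability of an option that was already available. Because decoy effects violate this property, Chen and Mišić (2022) proposed the *decision forest* model. In it, each customer type follows a binary tree whose splits check which products are on offer.

Decision forests can represent every choice model, but the general representation uses trees with $2^N$ leaves. A RUM model needs only $N+1$. It is natural to attribute this gap to the decoy effects that forests were designed to capture. If that were right, a firm whose data showed no such effects could restrict itself to small trees.

Table 1 gives a reason for caution. Half of the customers buy the lowest-numbered product on offer. The other half buy the second lowest, if there is one. This model is weakly rational. However, neither product 1 nor product 2 takes any sales from product 3, while together they take all of them. No RUM model behaves this way.

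**Table 1.** Choice probabilities in a weakly rational model outside the RUM class.

| Assortment | Product 1 | Product 2 | Product 3 | No purchase |
|---|---|---|---|---|
| $\{3\}$ | – | – | 1/2 | 1/2 |
| $\{1,3\}$ | 1/2 | – | 1/2 | 0 |
| $\{2,3\}$ | – | 1/2 | 1/2 | 0 |
| $\{1,2,3\}$ | 1/2 | 1/2 | 0 | 0 |

We show that joint substitution of this kind can force exponentially large trees. We measure fit by *overlap*, which is one minus the total variation distance. Our contributions are as follows.

1. **Exponential lower bound.** For every fixed $\delta>0$, we construct a weakly rational model for which overlap $\delta$ on all assortments requires $2^{\Omega(N)}$ leaves. For data sets of $M$ assortments, with $M$ ranging from order $\log N$ up to $2^{\Omega(N)}$, the construction forces $\Omega(M/\log N)$ leaves. So the bounds $2^N$ and $2M$ of Chen and Mišić remain nearly optimal under weak rationality, even if 99% error is allowed.

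2. **A cube-root law.** For $N^{-1/6}\le\delta\le1/2$, we prove a converse that matches the logarithm of the lower bound up to powers of $\log N$. In this range, trees with $L$ leaves guarantee overlap about $(\log L/N)^{1/3}$ with weakly rational models, and no more.

3. **Small trees and rankings.** Every weakly rational model has overlap at least $1/(4\sqrt N)$, on all assortments, with some RUM model. A second construction shows that forests with $2^{N^{o(1)}}$ leaves improve this guarantee by at most a factor $N^{o(1)}$.

Section 2 reviews related work and Section 3 defines the model. Section 4 states the lower bounds, Section 5 states the matching guarantees, and Section 6 concludes. The electronic companion contains the proofs.

## 2. Literature Review

### 2.1. Tree-Based Choice Models

Our starting point is three results of Chen and Mišić (2022).

- Every distribution over rankings is a forest whose trees have at most $N+1$ leaves (their Proposition 1 and its proof).
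- Every choice model is a forest of depth at most $N+1$, and hence with at most $2^N$ leaves per tree (their Theorem 1).
- Any data on $M$ distinct assortments can be fit exactly with at most $2M$ leaves per tree (their Theorem 2).

They also obtain depth $O(\log M)$ with high probability for uniformly random assortments, when $N$ is large enough. Our hard assortments are designed and are not uniform.

Chen, Gallego and Tang (2019) estimate a similar model by random forests. Akchen and Mišić (2021) show that assortment optimization becomes harder to approximate as the trees become deeper. We are not aware of an earlier exponential lower bound on the leaves needed to approximate a regular model.

### 2.2. Regularity and Random Utility

It has been known since Block and Marschak (1960) that regularity is strictly weaker than RUM. McClellon (2015) represents regular models by non-additive measures on preferences. Jagabathula and Rusmevichientong (2019) define the loss of rationality of a data set as its lack of fit to the RUM class. Our results identify how large the $L_1$ version of this loss can be for regular data. Chang, Narita and Saito (2022) study a different approximation question, that of approximating RUM models by parametric families.

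### 2.3. Other Areas

The closest technical predecessor is Balcan and Harvey (2011). They use expansion and truncation to construct matroids whose rank functions cannot be learned or sketched within a factor of about $N^{1/3}$; see also Devanur et al. (2013). Our Lemma 2 adapts their device, in a form that resembles the predimension construction of Hrushovski (1993). Their examples conceal the *value* of a set, whereas we must conceal *which elements* carry that value. The layered construction that does this is the new ingredient in our lower bounds.

Our proofs borrow three further ideas:

- Marginal contributions to a submodular function are cross-monotonic, as in cost sharing (Moulin and Shenker 2001).
- Lemma 6 adapts the sample-and-filter method of Clarkson (1995).
- Lemma 7 is a variant of conditioning to reduce correlations (e.g., Raghavendra and Tan 2012).

## 3. Model

### 3.1. Choice Models

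The products are $[N]=\{1,\dots,N\}$, where $N\ge2$, and $0$ is the no-purchase option. A choice model assigns to each $S\subseteq[N]$ a distribution $P(\cdot\mid S)$ on $S\cup\{0\}$. For a set $A$ of options, we write $P(A\mid S)=\sum_{o\in A}P(o\mid S)$. The model is *regular* if
$$P(o\mid S')\le P(o\mid S)\qquad\text{whenever } S\subseteq S' \text{ and } o\in S\cup\{0\}.$$
The requirement includes the no-purchase option.

Throughout, $\log$ has base 2. The letters $C$ and $c$ denote positive absolute constants that may change between statements.

### 3.2. Decision Forests

Each split of a purchase decision tree checks whether one product belongs to $S$. No product is checked twice on a path. Each leaf selects either option $0$ or a product found to be present on the path to that leaf.

A *decision forest model* $Q$ is a probability distribution over such trees, and $Q(o\mid S)$ is the probability that the random tree selects $o$. Its *leaf complexity* is the largest number of leaves among its trees. We never restrict the depth or the number of trees.

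### 3.3. Measuring Fit

The *overlap* of two models on $S$ is
$$\operatorname{ov}(P,Q;S)=\sum_o\min\{P(o\mid S),Q(o\mid S)\}=1-\tfrac12\|P(\cdot\mid S)-Q(\cdot\mid S)\|_1 .$$
Average overlap below $\delta$ on a data set means that the $L_1$ training error of Chen and Mišić exceeds $2-2\delta$. The largest possible training error is 2.

Define
$$\omega(N,L)=\inf_{P\text{ regular}}\ \max_{Q\text{ of leaf complexity}\le L}\ \min_{S\subseteq[N]}\operatorname{ov}(P,Q;S),$$
and let $L^*(N,\delta)$ be the least $L$ with $\omega(N,L)\ge\delta$. Universality gives $L^*(N,\delta)\le2^N$.

## 4. Model Complexity Lower Bounds

### 4.1. Forests of Simple Trees Cannot Fit All Weakly Rational Data

**Theorem 1.** *Let $0<\delta\le1/2$, and let $L\ge1$ and $M\ge48L\ln(2N+2)/\delta$ be integers. Suppose that*
$$N\ge C\,\delta^{-3}\log(1/\delta)\log M. \tag{1}$$
*Then there are a regular model $P$ on $N$ products and distinct assortments $S^1,\dots,S^M$ such that every forest $Q$ of leaf complexity at most $L$ satisfies*
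$$\frac1M\sum_{i=1}^M\operatorname{ov}(P,Q;S^i)<\delta .$$

Fix $\delta=0.01$, for example. Condition (1) allows $M=2^{\Omega(N)}$, so exponentially many leaves are needed to reproduce even 1% of the probability mass. For each $M$ in the permitted range, $\Omega(M/\log N)$ leaves are needed, while $2M$ leaves give an exact fit. The model $P$ is regular on all $2^N$ assortments, so no further experiment would reveal a decoy effect.

The construction divides the products into layers, with weights that double from one layer to the next. The products offered in one layer jointly take all sales from most of the products offered in the next layer. The few survivors look exactly like the other products in their layer. They are exposed only in the first layer, which has negligible sales. To locate the other survivors, a tree must in effect memorize the assortment.

### 4.2. A Stronger Bound for Small Trees

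When $\log M$ is small, linear dependencies conceal the survivors with fewer products.

**Theorem 2.** *Theorem 1 remains true if (1) is replaced by*
$$N\ge C\,\delta^{-2}(\log M\,\log N)^3. \tag{2}$$

## 5. Matching Approximation Guarantees

We next show that the exponents of $\delta$ in (2) and (1) are optimal in their respective ranges. The results of this section concern existence. They do not provide efficient estimation algorithms.

### 5.1. Ranking-Based Models

**Theorem 3.** *For every regular model $P$ there is a distribution $Q$ over rankings such that $\operatorname{ov}(P,Q;S)\ge1/(4\sqrt N)$ for all $S$.*

**Corollary 1.** *For every $L\ge N+1$,*
$$\frac1{4\sqrt N}\le\omega(N,L)\le C\,\frac{(\log L\,\log N)^{3/2}}{\sqrt N}.$$

Thus $\omega(N,L)=N^{-1/2+o(1)}$ whenever $N+1\le L\le2^{N^{o(1)}}$. Taking $L=N+1$ also bounds the distance between regularity and RUM. Measured by the maximum total variation distance over assortments, the regular model farthest from the RUM class lies at distance between $1-C\log^3N/\sqrt N$ and $1-1/(4\sqrt N)$.

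### 5.2. Forests of Large Trees

**Theorem 4.** *Let $N^{-1/6}\le\delta\le1$. For every regular model $P$ there is a forest $Q$ such that $\operatorname{ov}(P,Q;S)\ge\delta$ for all $S$, whose leaf complexity $L$ satisfies*
$$\log L\le C\,\delta^3N\log^{24}N .$$

**Corollary 2.** *For all sufficiently large $N$ and all $N^{-1/6}\le\delta\le1/2$,*
$$c\,\frac{\delta^3N}{\log(1/\delta)}\le\log L^*(N,\delta)\le C\,\delta^3N\log^{24}N .$$

For example, for fixed $0<a\le1/6$, guaranteeing overlap $N^{-a}$ takes $2^{N^{1-3a+o(1)}}$ leaves. We have not optimized the power of the logarithm. Theorem 4 improves on the bound $2^N$ only when $\delta$ is below an inverse power of $\log N$.

## 6. Conclusions

In the worst case, weak rationality does not make decision forests simple. A constant level of fit can require exponentially many leaves, and trees with $2^{N^{o(1)}}$ leaves have essentially the same guarantee as rankings. Up to logarithmic factors, we have determined $\omega(N,L)$ for quasi-polynomial $L\ge N+1$ and for $\sqrt N\le\log L\le N$. The transition between these two ranges remains open.

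---

# Electronic Companion

## EC.1. Proofs of Theorems 1 and 2

### Proof Strategy

Lemma 1 turns a submodular function into a regular model. Lemma 2 modifies a submodular function so that prescribed sets add no value. Lemma 3 combines the two in layers, which reduces both theorems to the design of a single layer.

### Auxiliary Results

**Lemma 1.** *Let $R>0$, and let $f:2^{[N]}\to[0,R]$ be nondecreasing and submodular with $f(\emptyset)=0$. Then*
$$P(j\mid S)=\frac{f(S\cap[j])-f(S\cap[j-1])}{R},\qquad P(0\mid S)=1-\frac{f(S)}R$$
*defines a regular choice model.*

*Proof.* The terms are nonnegative and their sum telescopes to 1. Regularity for products follows from submodularity. Regularity for option 0 follows from monotonicity. ∎

**Lemma 2.** *Let $g$ be nondecreasing and submodular with $g(\emptyset)=0$. For each $e$ in a finite set $E$, let $Z_e\subseteq[N]$ and $a_e\ge0$. For $J\subseteq E$, put $Z_J=\bigcup_{e\in J}Z_e$ and*
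$$\phi(S,J)=g(S\cup Z_J)-\sum_{e\in J}a_e .$$
*Suppose that $\beta>0$ and an integer $\ell\ge1$ satisfy $\phi(\emptyset,J)\ge\beta|J|$ whenever $|J|\le2\ell$. For $0<R\le\beta\ell$, define*
$$f(S)=\min\Big\{R,\ \min_{|J|\le2\ell}\phi(S,J)\Big\}.$$

*(a) The function $f$ satisfies the assumptions of Lemma 1.*

*(b) If $g(Y\cup Z_e)-g(Y)\le a_e$, then $f(Y\cup Z_e)=f(Y)$.*

*Proof.* Clearly $f$ is nondecreasing and $f(\emptyset)=0$. If $f(S)<R$, then a minimizing $J$ has $\beta|J|\le\phi(S,J)<R$, so $|J|<\ell$.

(a) We must show that $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$. If either term on the left equals $R$, this follows from monotonicity. Otherwise, take minimizers $J$ and $J'$, so that $|J\cup J'|\le2\ell$. We have
$$(S\cup Z_J)\cap(S'\cup Z_{J'})\supseteq(S\cap S')\cup Z_{J\cap J'}.$$
Submodularity and monotonicity of $g$ therefore give
$$\phi(S,J)+\phi(S',J')\ge\phi(S\cup S',J\cup J')+\phi(S\cap S',J\cap J'),$$
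which proves the claim.

(b) We may assume that $f(Y)<R$. Let $J$ be a minimizer for $Y$. If $e\in J$, then $\phi(Y\cup Z_e,J)=\phi(Y,J)$. Otherwise, submodularity gives
$$\phi(Y\cup Z_e,J\cup\{e\})-\phi(Y,J)=g(Y\cup Z_J\cup Z_e)-g(Y\cup Z_J)-a_e\le0 .$$
In both cases $f(Y\cup Z_e)\le f(Y)$. ∎

Fix $\delta,L,M$ as in Theorem 1, and put $h=65/\delta$. A *template* consists of a matroid on a set $W$ with rank function $\operatorname{rk}$, integers $u\ge k\ge1$, and a random pair $(D,K)$ of disjoint subsets of $W$. It must have the following properties.

- **(T1)** Always $|K|=k$, $\operatorname{rk}(D)=u-k$ and $\operatorname{rk}(D\cup K)=u$.
- **(T2)** With probability at least $1-1/M$, independent copies $(D^i,K^i)$, $i\in[M]$, satisfy
$$\operatorname{rk}\Big(\bigcup_{i\in I}(D^i\cup K^i)\Big)\ge(u-k/4)|I|\qquad\text{for all } I\subseteq[M] \text{ with } |I|\le h .$$
- **(T3)** Let $\Gamma$ be any event that specifies, for some elements of $W$, whether each belongs to $D\cup K$. Then for every $j\in W$,
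$$\Pr[\Gamma,\ j\in K]\le\frac\delta8\Pr[\Gamma]+\frac{\delta}{8M}.$$

**Lemma 3.** *Let $T=\lceil\log(8/\delta)\rceil$. If a template exists with $(T+1)|W|\le N$, then the conclusion of Theorem 1 holds.*

*Proof.* Take disjoint copies $W_0,\dots,W_T$ of $W$, and number the products so that earlier layers come first. Any remaining products are never offered in the data. For $i\in[M]$ and $0\le t\le T$, draw independent template pairs $(D_t^i,K_t^i)$ in $W_t$. Define
$$S_0^i=K_0^i,\qquad S_t^i=D_t^i\cup K_t^i\ \ (t\ge1),\qquad S^i=\bigcup_{t=0}^TS_t^i,\qquad K_*^i=\bigcup_{t=1}^TK_t^i .$$

**Step 1: Small trees rarely select from $K_*^i$.** Fix a tree with at most $L$ leaves, and a leaf that selects some $j\in W_t$ with $t\ge1$. By (T3) and the independence of the layers,
$$\Pr[S^i\text{ reaches the leaf},\ j\in K_*^i]\le\frac\delta8\Pr[S^i\text{ reaches the leaf}]+\frac\delta{8M}.$$
Summing over at most $L\le M$ leaves, the tree selects from $K_*^i$ with probability at most $\delta/4$. These events are independent over $i$. By the Chernoff bound, at least $\delta M/2$ of them occur with probability at most $e^{-\delta M/12}$.

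A tree is determined by the preorder list of its at most $2L-1$ labeled nodes. So there are at most $(2N+2)^{2L}\le e^{\delta M/24}$ trees. The probability that any of them succeeds $\delta M/2$ or more times is thus at most $e^{-\delta M/24}\le1/36$.

The event in (T2) fails in some layer with probability at most $(T+1)/M\le1/2$. We can therefore fix an outcome in which every tree succeeds fewer than $\delta M/2$ times and (T2) holds in every layer.

Now let $|I|\le h$, and let $Y^i\subseteq D_t^i\cup K_t^i$ for $i\in I$. By submodularity, replacing $D_t^i\cup K_t^i$ by $Y^i$ in a union lowers its rank by at most $u-\operatorname{rk}(Y^i)$. Hence
$$\operatorname{rk}\Big(\bigcup_{i\in I}Y^i\Big)\ge\sum_{i\in I}\operatorname{rk}(Y^i)-\frac k4|I|. \tag{EC.1}$$
Property (T1) implies that $\operatorname{rk}(K_0^i)=k$. So (EC.1) shows that the sets $K_0^i$, and with them the assortments, are distinct.

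**Step 2: The model.** We apply Lemma 2 with $E=[M]\times[T]$ and
$$g(S)=\sum_{t=0}^T2^t\operatorname{rk}(S\cap W_t),\qquad Z_{(i,t)}=S^i_{t-1}\cup D_t^i,\qquad a_{(i,t)}=2^t(u-k),$$
$$\beta=k/4,\qquad \ell=2^{T+1},\qquad R=2^{T-1}k=\beta\ell .$$
Note that $2\ell+1\le h$.

To verify the hypothesis of Lemma 2, let $|J|\le2\ell$. Put $J_t=\{i:(i,t)\in J\}$ for $1\le t\le T$, and $J_0=\emptyset$. We treat two cases together: either $Y=\emptyset$ and $J_{T+1}=\emptyset$, or $Y=S_T^{i_0}$ and $J_{T+1}=\{i_0\}$ for some $i_0$. In both cases,
$$(Y\cup Z_J)\cap W_t=\bigcup_{i\in J_{t+1}}S_t^i\ \cup\bigcup_{i\in J_t}D_t^i .$$
By (EC.1) and (T1), for every $0\le t\le T$ this set has rank at least
$$(u-k)|J_t|+k|J_{t+1}|-\frac k4\big(|J_t|+|J_{t+1}|\big).$$
We multiply by $2^t$, sum over $t$, and subtract $\sum_{e\in J}a_e$. This gives
$$\phi(Y,J)\ge\frac k4\sum_{t=0}^T2^t\big(3|J_{t+1}|-|J_t|\big)=\frac k4\sum_{t=1}^T2^{t-1}|J_t|+\frac{3k}4\,2^T|J_{T+1}| .$$
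The first case yields $\phi(\emptyset,J)\ge\beta|J|$, as required. The second yields $f(S^{i})=R$ for every $i$. Let $P$ be the regular model that Lemma 1 associates with $f$.

**Step 3: The model concentrates on $K_*^i$.** We account for the options outside $K_*^i$.

- Since $f(S^i)=R$, we have $P(0\mid S^i)=0$.
- Layer 0 has probability $f(K_0^i)/R\le k/R\le\delta/4$.
- For $t\ge1$, the set $Y=\bigcup_{s<t}S_s^i$ satisfies $g(Y\cup Z_{(i,t)})-g(Y)=a_{(i,t)}$. Lemma 2(b) gives $f(Y\cup D_t^i)=f(Y)$. All of $Y$ precedes $D_t^i$, so by submodularity every product in $D_t^i$ has probability zero.

Thus $P(K_*^i\mid S^i)\ge1-\delta/4$, and $\operatorname{ov}(P,Q;S^i)\le Q(K_*^i\mid S^i)+\delta/4$. By Step 1, the average overlap is at most $3\delta/4$ for every forest of leaf complexity at most $L$. ∎

Both templates use the following standard expansion estimate. Put $b=\lceil3\log M\rceil$.

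**Lemma 4.** *Let $m\ge b$ and $B\ge6hm^2/b$ be integers, and let $A^1,\dots,A^M$ be independent uniform $m$-subsets of $[B]$. With probability at least $1-1/M$, we have $|\bigcup_{i\in I}A^i|\ge(m-b)|I|$ whenever $|I|\le h$.*

*Proof.* Fix $I$ of size $s\le h$, and expose its $ms$ sampled elements one at a time. Each repeats an earlier element with conditional probability at most $m(s-1)/(B-m)\le ms/B$. So the probability of at least $bs$ repeats is at most
$$\binom{ms}{bs}\Big(\frac{ms}B\Big)^{bs}\le\Big(\frac{em^2s}{bB}\Big)^{bs}\le2^{-bs}\le M^{-3s}.$$
A union bound gives failure probability at most $\sum_{s\ge1}M^{-2s}\le1/M$. ∎

### Proof of Theorem 1

Let $k=4b$, $u=\lceil8k/\delta\rceil$ and $|W|=\lceil6hu^2/b\rceil$, and let rank be cardinality. Choose $D\cup K$ as a uniform $u$-subset of $W$, and choose $K$ as a uniform $k$-subset of it.

Property (T1) is immediate, and (T2) is Lemma 4 with $m=u$. Given $D\cup K$, any fixed element belongs to $K$ with probability at most $k/u\le\delta/8$, which gives (T3). Since
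$$(T+1)|W|=O\big(\delta^{-3}\log(1/\delta)\log M\big),$$
Lemma 3 applies. ∎

### Proof of Theorem 2

Condition (2) gives $\log(1/\delta)\le\log N$. If $1/\delta\le\log M\log N$, then (2) implies (1). We may therefore assume that $1/\delta>\log M\log N$. Put
$$q=\lceil\log(8M/\delta)\rceil,\qquad \rho=(q+1)\lceil\log N\rceil+1,\qquad n=\lceil16/\delta\rceil+6\rho .$$
Since $M\ge1/\delta$, we have $\rho=O(\log M\log N)$ and $n=O(1/\delta)$. In particular, $n\le N$ when $C$ is large.

**The vectors.** There exist $v_1,\dots,v_n\in\mathbb F_2^\rho$ with two properties:

1. Any $q+1$ of them are linearly independent.
2. Every linear hyperplane is spanned by those of the vectors that it contains.

To see this, draw the vectors independently and uniformly. The first property fails with probability at most $n^{q+1}2^{-\rho}\le1/2$. If the second fails, there are distinct nonzero linear functionals $y,y'$ such that no $v_x$ has $y(v_x)=0$ and $y'(v_x)=1$. This has probability at most $4^\rho(3/4)^{6\rho}<1/2$.

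**The template.** Let $k=4\rho b$, $u=k\rho$, $B=\lceil6hk^2/b\rceil$ and $W=[B]\times[n]$. We call $\{a\}\times[n]$ block $a$, and we associate the vector $v_x$ with the element $(a,x)$. The rank of a set is the sum, over blocks, of the dimension spanned by its vectors in that block.

Choose a uniform $k$-subset $A\subseteq[B]$. Independently for each $a\in A$, do the following:

- Choose $x_a\in[n]$ uniformly, and put $(a,x_a)$ in $K$.
- Choose a linear functional $y_a$ uniformly subject to $y_a(v_{x_a})=1$.
- Put $(a,x)$ in $D$ whenever $y_a(v_x)=0$.

By the second property of the vectors, $D$ has rank $\rho-1$ in each chosen block, and $D\cup K$ has rank $\rho$. This proves (T1). Lemma 4 with $m=k$ proves (T2), because $\rho(k-b)=u-k/4$.

For (T3), fix $j=(a,x)$ and condition on $A$. If $a\notin A$, there is nothing to prove. Otherwise, since the blocks are conditionally independent, we may assume that $\Gamma$ concerns only block $a$. Suppose it specifies $s$ elements of that block. Given $x_a$, the membership indicators of any $q$ other elements of the block are independent fair bits, by the first property of the vectors.

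If $s>q$, it follows that $\Pr[\Gamma]\le2^{-q}\le\delta/(8M)$. If $s\le q$, then
$$\Pr[\Gamma,\ x_a=x]\le\frac{2^{1-s}}n,\qquad \Pr[\Gamma]\ge\frac{n-q}{n}\,2^{-s}.$$
The ratio of these quantities is at most $2/(n-q)\le\delta/8$. This proves (T3).

Finally,
$$(T+1)|W|=O(\rho^2b\,\delta^{-2}\log N)=O\big(\delta^{-2}(\log M\log N)^3\big),$$
so Lemma 3 applies. ∎

## EC.2. Proof of Theorem 3

Fix a regular model $P$. A *$\delta$-target* is a pair $(S,K)$ with $K\subseteq S\cup\{0\}$ and $P(K\mid S)\ge1-\delta$. A tree *succeeds* on the target if it selects an option in $K$ when offered $S$.

**Lemma 5.** *Let $\mathcal T$ be a set of trees. Suppose that under every distribution on $\delta$-targets, some tree in $\mathcal T$ succeeds with probability at least $\delta$. Then some distribution $Q$ on $\mathcal T$ has $\operatorname{ov}(P,Q;S)\ge\delta$ for all $S$.*

*Proof.* By the minimax theorem for finite games, some $Q$ has $Q(K\mid S)\ge\delta$ for every $\delta$-target. Given $S$, let $K=\{o:Q(o\mid S)<P(o\mid S)\}$. Then
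$$\operatorname{ov}(P,Q;S)=Q(K\mid S)+1-P(K\mid S).$$
This is at least $\delta$, whether or not $(S,K)$ is a $\delta$-target. ∎

*Proof of Theorem 3.* Let $\delta=1/(4\sqrt N)$, and fix a distribution on $\delta$-targets. If $\Pr[0\in K]\ge\delta$, we rank option 0 first and are done.

Otherwise, we build a ranking from the top. We maintain a set $U$ of unprocessed products and a collection of *live* targets. Every live target has $K\subseteq U$, and its assortment contains no product ranked so far. Initially $U=[N]$, and the live targets are those with $0\notin K$. They have probability at least $3/4$.

For a live target, regularity gives
$$P(0\mid U)+P\big((S\setminus K)\cap U\mid U\big)\le1-P(K\mid S\cap U)\le\delta .$$
Hence, as long as a live target remains, $P(0\mid U)\le\delta$ and
$$\sum_{j\in U}P(j\mid U)\Pr[\text{live},\ j\in S\setminus K]\le\delta-P(0\mid U)\le\delta\sum_{j\in U}P(j\mid U).$$
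So some $j\in U$ has $\Pr[\text{live},\ j\in S\setminus K]\le\delta$. We remove it from $U$ and proceed in one of two ways.

- If $\Pr[\text{live},\ j\in K]<1/(4N)$, we discard the live targets with $j\in K$.
- Otherwise, we append $j$ to the ranking and retire the live targets with $j\in S$. The ranking succeeds on at least a fraction $1/(1+4N\delta)$ of the retired probability.

Since $K\neq\emptyset$, no live target remains once $U$ is empty. When none remains, we rank option 0 next. The discarded probability is at most $1/4$, so the retired probability is at least $1/2$. The ranking therefore succeeds with probability at least $1/(2+2\sqrt N)\ge\delta$. Lemma 5 completes the proof. ∎

## EC.3. Proof of Theorem 4

### Proof Strategy

By Lemma 5, we must find an element of $K$ for a random target. If a few products in $K$ carry a substantial share, we find them by sampling and filtering. If many products in $K$ are rarely offered, a multinomial logit choice succeeds. In the remaining case, we search only inside an independently sampled assortment. Regularity bounds the cost of this search, and a preliminary conditioning step ensures that it meets $K$.

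### Notation

The *cost* of a procedure is the largest number of its membership checks that can be answered "present". We answer repeated checks from memory, and we select only option 0 or a product that has been found. A randomized procedure of cost $r$ is then a distribution over trees with at most $(N+1)^r$ leaves. This is because a leaf is determined by the positions of the positive answers along its path.

For a distribution on targets, write $p_j=\Pr[j\in S]$ and $p(H)=\sum_{j\in H}p_j$. Put $\Lambda=\lceil\log N\rceil$.

A *share system* assigns numbers $\sigma(j\mid Y)\ge0$ for $j\in Y\subseteq[N]$. Each share must be nonincreasing in $Y$, and the total $G(Y)=\sum_{j\in Y}\sigma(j\mid Y)$ must be nondecreasing in $Y$.

### Auxiliary Results

**Lemma 6.** *Fix a share system, a set $A\subseteq[N]$, a number $\theta>0$ and an integer $m\ge1$. There is a randomized procedure of cost at most $m(\Lambda+1)$ with the following property. Whenever $G(S\cap A)\le\theta m/2$, with probability at least $1/2$ it finds every $j\in S\cap A$ with $\sigma(j\mid S)\ge\theta$.*

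*Proof.* Perform $\Lambda+1$ rounds. In each round, check the current set $A$ in uniformly random order until $m$ products are found or $A$ is exhausted. Let $Y$ be the set found in that round, and replace $A$ by
$$\{j\in A\setminus Y:\sigma(j\mid Y\cup\{j\})\ge\theta\}.$$
A product $j\in S$ with $\sigma(j\mid S)\ge\theta$ can leave $A$ only by being found.

If $|S\cap A|\le m$, the round empties $S\cap A$. Otherwise, let $j$ be uniform in $(S\cap A)\setminus Y$. By symmetry,
$$\mathbb E\,\sigma(j\mid Y\cup\{j\})=\frac{\mathbb E\,G(Y\cup\{j\})}{m+1}\le\frac\theta2 .$$
By Markov's inequality, each round at least halves the expected size of $S\cap A$. After the last round, this set is empty with probability at least $1/2$. ∎

Call a distribution on targets *$k$-balanced* if
$$\Pr\big[|S\cap H|<p(H)/100\big]\le1/8$$
for every set $H$ that satisfies
$$|H|\ge k,\qquad p(H)\ge200,\qquad \min_{j\in H}p_j\ge1/N,\qquad\max_{j\in H}p_j\le2\min_{j\in H}p_j. \tag{EC.2}$$

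**Lemma 7.** *For any distribution on targets and any $k\ge1$, there is an adaptive sequence of tests of total cost $O(N\Lambda/k)$ with the following property. With probability at least $1/2$, the distribution conditioned on the test outcomes is $k$-balanced.*

*Proof.* Suppose that the current conditional distribution is not balanced, and let $H$ witness this. Put $y=p(H)$, $V=|S\cap H|$ and $\alpha=100/y\le1/2$. Form $U\subseteq H$ by including each element independently with probability $\alpha$, and let $\mathcal E$ be the event $S\cap U=\emptyset$. Averaging over $U$ and $S$,
$$\mathbb E[(y-V)\mathbf 1_{\mathcal E}]=\mathbb E[(y-V)(1-\alpha)^V]\ge\frac y8(1-\alpha)^{1/\alpha}-\frac1{e\alpha}\ge\frac y{40}.$$
Fix a set $U$ that attains this bound. We test $\mathcal E$ at cost 1, by checking the elements of $U$ until one is found. With $\pi=\Pr[\mathcal E]$ and $p'_j=\Pr[j\in S\mid\mathcal E]$, the bound reads
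$$\pi\sum_{j\in H}(p_j-p'_j)\ge y/40 .$$

Consider the potential $\Psi=\sum_j\ln(p_j+1/N)$, whose range has length $N\ln(N+1)$. Let $z_j$ be the random factor by which the test multiplies $p_j+1/N$, and let $z'_j$ be its value on $\mathcal E$. Since $\mathbb Ez_j=1$, the expected decrease in $\Psi$ is
$$\sum_j\mathbb E[z_j-1-\ln z_j]\ge\frac\pi2\sum_{j\in H}(1-z'_j)_+^2 .$$
By (EC.2), $p_j+1/N\le4y/|H|$ on $H$. Hence $\pi\sum_{j\in H}(1-z'_j)_+\ge|H|/160$. By the Cauchy–Schwarz inequality, the expected decrease is at least $k/51200$.

We repeat until the distribution is balanced. The process terminates because each test shrinks the support. The expected number of tests is at most $51200N\ln(N+1)/k$. Stopping at twice this number and applying Markov's inequality proves the lemma. ∎

For a distribution $\nu$ on targets, let $X_s$ be the union of $s$ independent assortments drawn from $\nu$, with $X_0=\emptyset$. Define
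$$\sigma_s(j\mid Y)=\mathbb E\big[\mathbf 1\{j\notin X_s\}\,P(j\mid X_s\cup Y)\big].$$
The corresponding total is
$$G_s(Y)=\mathbb E\,P(Y\setminus X_s\mid X_s\cup Y)=1-\mathbb E\,P(X_s\cup\{0\}\mid X_s\cup Y).$$
By regularity, $\sigma_s$ is a share system, and it is nonincreasing in $s$.

**Lemma 8.** *For every fixed $S$ and all integers $s\ge0$ and $\ell\ge1$,*
$$\mathbb E_{S'\sim\nu}\,G_{s+\ell}(S\cap S')\le G_s(S)/\ell .$$

*Proof.* Draw $X=X_s$ and further independent assortments $S_1,\dots,S_{\ell+1}$ from $\nu$. Let $Y=(S\cap\bigcup_aS_a)\setminus X$. Let $Y_a$ consist of the elements of $Y$ that lie in $S_a$ and in no other $S_{a'}$. The left side of the lemma equals
$$\mathbb E\,P\big(Y_{\ell+1}\mid X\cup S_1\cup\dots\cup S_\ell\cup(S\cap S_{\ell+1})\big)\le\mathbb E\,P(Y_{\ell+1}\mid X\cup Y).$$
The sets $Y_a$ are disjoint and play symmetric roles. So the last expression is at most $\mathbb E\,P(Y\mid X\cup Y)/(\ell+1)$. Finally,
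$$P(Y\mid X\cup Y)=1-P(X\cup\{0\}\mid X\cup Y)\le1-P(X\cup\{0\}\mid X\cup S),$$
and the right side has expectation $G_s(S)$. ∎

### Main Proof

If $N$ is bounded or $\delta>\Lambda^{-8}$, the theorem follows from the exact representation with $2^N$ leaves. We may therefore assume that $N$ is large and that $N^{-1/6}\le\delta\le\Lambda^{-8}$. All implicit constants below are absolute. Set
$$\eta=\Lambda^4\delta,\qquad k=\Lambda\eta^3N,\qquad \ell=\lfloor1/(40\Lambda\delta)\rfloor .$$
Then $k\ge\sqrt N\ge\ell\ge1/(80\Lambda\delta)$.

**Claim.** *Let $\mathcal D$ be a $k$-balanced distribution on $\delta$-targets with $0\notin K$. Then some procedure of cost $O(\Lambda^4k)$ succeeds under $\mathcal D$ with probability at least $4\delta$.*

We first show that the claim implies the theorem. Take any distribution on $\delta$-targets. If $\Pr[0\in K]\ge1/2$, we select option 0. Otherwise, we design a procedure for the distribution conditioned on $0\notin K$, by applying Lemma 7 and then the claim. It succeeds under the original distribution with probability at least $\frac12\cdot\frac12\cdot4\delta=\delta$. Its cost is
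$$O(N\Lambda/k+\Lambda^4k)=O(\Lambda^{17}\delta^3N).$$
Fixing its random choices gives a tree that does at least as well and has $2^{O(\Lambda^{18}\delta^3N)}$ leaves. Lemma 5 then proves the theorem.

It remains to prove the claim. We may assume that $\Pr_{\mathcal D}[j\in K]<4\delta$ for every product $j$, since otherwise a single check suffices. From now on, $p_j$ refers to $\mathcal D$.

**Step 1: Choosing $\nu$.** Let $\mathcal V$ be the polytope of distributions $\nu$ with $\nu\le2\mathcal D$ pointwise, and put $s=\Lambda\ell$. For $\nu\in\mathcal V$, draw $(S,K)$ from $\nu$ independently of $X=X_s$. We have three bounds:

- $\mathbb E\,P(S\mid X\cup S)\ge(1-\delta)/(s+1)$, by symmetry and because $P(0\mid X\cup S)\le\delta$.
- $P(S\setminus K\mid X\cup S)\le\delta$, by regularity.
- $\mathbb E\,P(K\cap X\mid X\cup S)\le\mathbb E\,P(K\cap X\mid X)\le\max_j\Pr_\nu[j\in K]\le8\delta$.

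Since $s+1\le1/(20\delta)$, they give
$$\mathbb E_{S\sim\nu}\,G^\nu_s(S)\ge10\delta, \tag{EC.3}$$
where the superscript records the dependence on $\nu$.

Map each $\nu\in\mathcal V$ to the set of minimizers over $\nu'\in\mathcal V$ of $\mathbb E_{S\sim\nu'}G^\nu_s(S)$. The objective is jointly continuous and is linear in $\nu'$. So the map has nonempty convex values and a closed graph. By Kakutani's fixed point theorem, some $\nu$ belongs to its own set of minimizers. We fix this $\nu$.

Then $\Pr_{\mathcal D}[G_s(S)\ge10\delta]\ge1/2$. Otherwise, $\mathcal D$ conditioned on $G_s(S)<10\delta$ would belong to $\mathcal V$, and by (EC.3) it would have a smaller objective value than $\nu$.

Call a target in the support of $\mathcal D$ *good* if
$$G_s(S)\ge10\delta\qquad\text{and}\qquad\sum_{j\in S}1/p_j\le4N .$$
The sum has mean at most $N$. By Markov's inequality, good targets have probability at least $1/4$.

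**Step 2: Selecting a scale.** Fix a good target. Since $G_0(S)\le1$ and $G_{\Lambda\ell}(S)>2^{-\Lambda}$, some $i\in[\Lambda]$ satisfies $G_{(i-1)\ell}(S)\le2G_{i\ell}(S)$. Write $\sigma=\sigma_{i\ell}$, $G=G_{i\ell}$ and $\gamma=G(S)\ge10\delta$. Lemma 8 gives
$$\mathbb E_{S'\sim\nu}\,G(S\cap S')\le2\gamma/\ell. \tag{EC.4}$$

The products outside $K$ contribute at most $\delta$ to $\gamma$, because $\sigma(j\mid S)\le P(j\mid S)$. The products with share below $\delta/N$ also contribute at most $\delta$. Every other product of $S$ has share in $[N^{-2},1]$ and $p_j\in[1/(4N),1]$.

We divide these products into $O(\Lambda^2)$ dyadic classes and take the class with the largest total share. This gives a nonempty set $H\subseteq K$, of size $\kappa$, and powers of two $\theta$ and $p$ such that
$$\theta\le\sigma(j\mid S)<2\theta\ \text{ and }\ p\le p_j<2p\ \text{ on }H,\qquad \gamma=O(\Lambda^2\theta\kappa). \tag{EC.5}$$

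**Step 3: Three procedures.** We show that one of three procedures succeeds on this target with probability at least $\eta$. After any use of Lemma 6, we select a uniformly random product among those found, or option 0 if none was found.

*Case 1: $\kappa\le k$.* Use Lemma 6 with $A=[N]$, taking $m$ to be the least power of two that is at least $2\gamma/\theta$. By (EC.5), $m=O(\Lambda^2\kappa)$. The success probability is at least
$$\frac{\kappa}{2m(\Lambda+1)}=\Omega(\Lambda^{-3}).$$
This exceeds $\eta\le\Lambda^{-4}$ for large $N$.

*Case 2: $\kappa\ge8\eta pN$.* Give each product with $p_j>0$ an independent exponential time of rate $1/p_j$. Check the products in increasing order of time, and select the first one found. This procedure has cost 1. Its success probability is at least
$$\frac{\sum_{j\in H}1/p_j}{\sum_{j\in S}1/p_j}\ge\frac\kappa{8pN}\ge\eta .$$

*Case 3: $k<\kappa<8\eta pN$.* Here $p>\Lambda\eta^2/8\ge N^{-1/3}$, so $p\kappa\ge N^{1/6}$. Hence $H$ satisfies (EC.2) for large $N$.

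Draw $S'$ from $\nu$. Since $\nu\le2\mathcal D$, balance gives $|H\cap S'|\ge p\kappa/100$ with probability at least $3/4$. By (EC.4), $G(S\cap S')\le8\gamma/\ell$ with probability at least $3/4$. So with probability at least $1/2$,
$$\frac{\theta p\kappa}{100}\le\theta|H\cap S'|\le G(S\cap S')\le\frac{8\gamma}\ell. \tag{EC.6}$$

Use Lemma 6 with $A=S'$, taking $m$ to be the least power of two that is at least $\max\{1,16\gamma/(\ell\theta)\}$. Since $\kappa\ge\ell$, we have $m=O(\Lambda^2\kappa/\ell)$. The success probability is at least
$$\frac14\cdot\frac{p\kappa/100}{m(\Lambda+1)}=\Omega\Big(\frac{p\ell}{\Lambda^3}\Big)=\Omega\Big(\frac p\eta\Big)=\Omega(\Lambda\eta),$$
which exceeds $\eta$ for large $N$.

To bound $m$, note that (EC.6) holds for at least one $S'$. Together with (EC.5), it gives $p=O(\Lambda^2/\ell)$. Using $\kappa<8\eta pN$, we obtain
$$m=O(\Lambda^4\eta N/\ell^2)=O(\Lambda^{10}\delta^3N)=O(k).$$

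**Step 4: Removing the dependence on the target.** In Cases 1 and 3, $m\le\Lambda^3k\le N$ for large $N$. Each procedure depends on the target only through the case and the parameters $i$, $\theta$ and $m$. So there are $O(\Lambda^3)$ candidate procedures, each of cost $O(\Lambda^4k)$.

We run one of them uniformly at random. Its success probability under $\mathcal D$ is at least
$$\frac14\cdot\frac{\eta}{O(\Lambda^3)}=\Omega(\Lambda\delta),$$
which is at least $4\delta$ for large $N$. This proves the claim and Theorem 4. ∎

## EC.4. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The lower bound follows from Theorem 3, because a ranking is a tree with at most $N+1$ leaves.

For the upper bound, let $\delta=C'(\log L\log N)^{3/2}/\sqrt N$ with $C'\ge1$. If $\delta>1/2$, then $\omega(N,L)\le1<2\delta$. Otherwise, take $M=\lceil48L\ln(2N+2)/\delta\rceil$. Then $\log M=O(\log L)$, with a constant independent of $C'$. So (2) holds when $C'$ is large, and Theorem 2 gives $\omega(N,L)\le\delta$. ∎

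*Proof of Corollary 2.* The upper bound is Theorem 4.

For the lower bound, let $M$ be the largest integer satisfying (1), and let $L=\lfloor\delta M/(48\ln(2N+2))\rfloor$. Since $\delta^3N\ge\sqrt N$, for large $N$ we have
$$\log L\ge\log M-O(\log N)\ge c\,\frac{\delta^3N}{\log(1/\delta)} .$$
Theorem 1 gives $\omega(N,L)<\delta$, and hence $L^*(N,\delta)>L$. ∎
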